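\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\begin{document}

\title{Parametrizing Copositive Univariate Polynomials \\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-lemma proof of the theorem of Hong and Nance that a certain recursive map from $(\mathbb{R}_{\geq 0})^d$ to the monic copositive polynomials of degree $d$ is generically bijective. The proof also inverts the map, and it identifies the facets of the domain on which injectivity fails.
\end{abstract}

\section{Introduction \& Background}

A real univariate polynomial is \emph{copositive} if it takes no negative value on the half-line $[0,\infty)$. One way to understand these polynomials is to generate all of them from free parameters, with as little repetition as possible. General semialgebraic methods do this piecewise \cite{GRS}. For polynomials that are strictly positive on the half-line there is also the classical representation $P^2+xQ^2$ of Karlin and Shapley, in which the roots of $P$ and $Q$ are constrained to interlace \cite{KS}, \cite[Section 4.2]{BDT}.

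In \cite{HN} Hong and Nance found a polynomial parametrization whose parameters need only be non-negative, and they showed that it is generically bijective. Theirs is the only proof we know of. It factors each step of the parametrization through the set of copositive polynomials with a non-negative multiple root. Four lemmas then treat surjectivity and injectivity for the two factors. One factor is injective only off a set of measure zero, so exceptional sets must be followed through the recursion.

We replace this with a single equivalence: the possible values of the last two parameters of $f$ are exactly the lowest points of the graph of $f(x)/x$. The direction that gives surjectivity is a streamlined form of \cite[Lemmas 9 and 12]{HN}, where the infimum of $f(x)/x$ already appears. On the whole line, subtracting a minimum and dividing by a square is a familiar device, and it underlies an algorithm of Schweighofer \cite[Section 3]{MSS}. The main saving comes from the other direction, which lets us read the parameters off the graph. It takes the place of both injectivity lemmas, and the induction then needs no intermediate set and no measure theory. None of the cited results is used below.

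\section{Problem}

We keep the notation of \cite{HN}, and we identify a monic polynomial of degree $d$ with the point of $\mathbb{R}^d$ formed by its other coefficients.

\begin{definition}[Copositive Set]
For $d\geq 0$ let
\[
\mathcal{C}_d=\{f\in\mathbb{R}[x] : f \text{ is monic of degree } d \text{ and } f(x)\geq 0 \text{ for all } x\geq 0\}.
\]
\end{definition}

\begin{example}[Small Degrees]
We have $\mathcal{C}_0=\{1\}$, $\mathcal{C}_1=\{x+c_0 : c_0\geq 0\}$, and
\[
\mathcal{C}_2=\{x^2+c_1x+c_0 : c_0\geq 0,\ c_1\geq -2\sqrt{c_0}\}.
\]
\end{example}

In \cite{HN} a generic statement is one that holds off a set of measure zero. We adopt a stricter meaning, and we impose it on both the domain and the target.

\begin{definition}[Generically Bijective]
A map $(\mathbb{R}_{\geq 0})^d\to\mathcal{C}_d$ is \emph{generically bijective} if it is surjective, the polynomials with more than one preimage lie in an algebraic hypersurface of $\mathbb{R}^d$, and their preimages also lie in such a hypersurface. In particular, both exceptional sets have measure zero.
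\end{definition}

\begin{problem}[Hong and Nance]
For each $d\geq 0$, parametrize $\mathcal{C}_d$ by a generically bijective polynomial map on $(\mathbb{R}_{\geq 0})^d$.
\end{problem}

\section{Main Results}

The idea is already visible in degree two. Take $f=x^2+c_1x+c_0\in\mathcal{C}_2$, divide by $x$, and complete the square:
\[
\frac{f(x)}{x}=(x-a)^2\cdot\frac{1}{x}+b,\qquad a=\sqrt{c_0},\quad b=c_1+2\sqrt{c_0}.
\]
As with the vertex form of a parabola, the lowest point of the graph is $(a,b)$, and so $f$ determines both numbers. The map of Hong and Nance nests this form inside itself. Throughout, $\mathbf{t}_i$ stands for $(t_0,\dots,t_{i-1})$.

\begin{theorem}[Main Result]\label{thm:main}
Let $\Phi_0=1$, $\Phi_1(t_0)=x+t_0$, and
\[
\Phi_d(\mathbf{t}_d)=(x-t_{d-2})^2\,\Phi_{d-2}(\mathbf{t}_{d-2})+t_{d-1}x\qquad (d\geq 2).
\]
For every $d\geq 0$, this defines a generically bijective map $\Phi_d:(\mathbb{R}_{\geq 0})^d\to\mathcal{C}_d$. More precisely, $\mathbf{t}_d\in(\mathbb{R}_{\geq 0})^d$ is the only preimage of $\Phi_d(\mathbf{t}_d)$ whenever
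\begin{equation}\label{eq:generic}
t_k>0\quad\text{for all } k\in\{d-3,\,d-5,\,\dots\}\text{ with } k\geq 1.
\end{equation}
\end{theorem}

The first assertion is \cite[Theorem 6]{HN}, and the explicit condition \eqref{eq:generic} is a by-product of our proof. The condition holds throughout the open orthant. It is vacuous for $d\leq 3$, so in those degrees $\Phi_d$ is a bijection.

\begin{example}
For $f=\Phi_4(2,1,1,3)=x^4-5x^3+11x^2-8x+4$ we have
\[
\frac{f(x)}{x}=(x-1)^2\left[(x-2)^2\cdot\frac{1}{x}+1\right]+3.
\]
Over $x>0$, the lowest point of this function is $(1,3)=(t_2,t_3)$, and the lowest point of the function in brackets is $(2,1)=(t_0,t_1)$.
\end{example}

To treat all copositive polynomials alike, we allow a lowest point to lie over $x=0$.

\begin{definition}[Vertex]
For a copositive $f$, define $\hat f:[0,\infty)\to[0,\infty]$ by $\hat f(x)=f(x)/x$, taking the limit from the right at $x=0$. Thus $\hat f$ is a polynomial if $f(0)=0$, and $\hat f(0)=\infty$ if $f(0)>0$. A \emph{vertex} of $f$ is a pair $(a,b)\in(\mathbb{R}_{\geq 0})^2$ such that
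\[
b=\hat f(a)=\min\hat f.
\]
\end{definition}

\noindent Section \ref{sec:square} relates vertices to one step of the recursion, and Section \ref{sec:iterate} deduces Theorem \ref{thm:main}.

\section{Completing the Square}\label{sec:square}

The following lemma carries the computation for $\mathcal{C}_2$ over to every degree.

\begin{lemma}[Vertex Form]\label{lem:vertex}
Let $d\geq 2$ and $f\in\mathcal{C}_d$. Then $f$ has a vertex, and $(a,b)\in(\mathbb{R}_{\geq 0})^2$ is a vertex of $f$ if and only if
\begin{equation}\label{eq:form}
f=(x-a)^2g+bx\quad\text{for some } g\in\mathcal{C}_{d-2}.
\end{equation}
If \eqref{eq:form} holds with $\hat g>0$ on $[0,\infty)$, then $f$ has no other vertex.
\end{lemma}

\begin{proof}
The function $\hat f$ is continuous as a map into $[0,\infty]$, is finite for $x>0$, and tends to $\infty$ as $x\to\infty$ because $d\geq 2$. Hence it attains a finite minimum, and $f$ has a vertex.

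Let $(a,b)$ be a vertex. Since $\hat f(a)$ is finite, the rational function $\hat f$ is differentiable at $a$. Also $a\hat f'(a)=0$, since $a$ is either zero or an interior minimizer. From $f=x\hat f$ we get
\[
f(a)=ab\qquad\text{and}\qquad f'(a)=\hat f(a)+a\hat f'(a)=b.
\]
So $f-bx=(x-a)^2g$ for a monic polynomial $g$ of degree $d-2$. For $x>0$ the left side equals $x(\hat f(x)-b)\geq 0$. Therefore $g\geq 0$ on $(0,\infty)\setminus\{a\}$, and $g\in\mathcal{C}_{d-2}$ by continuity.

Conversely, suppose that \eqref{eq:form} holds. Dividing by $x$ gives
\[
\hat f(a)-b=\lim_{x\to a^+}\frac{(x-a)^2}{x}\,g(x)=0
\qquad\text{and}\qquad
\hat f(x)-b=(x-a)^2\,\hat g(x)\geq 0\quad (x\geq 0,\ x\neq a).
\]
So $(a,b)$ is a vertex. If $\hat g>0$, then the last inequality is strict, and there is no other vertex.
\end{proof}

\section{Iterating the Vertex Form}\label{sec:iterate}

Each use of Lemma \ref{lem:vertex} accounts for two parameters and lowers the degree by two.

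\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction on $d$ that the image of $\Phi_d$ is $\mathcal{C}_d$, and that \eqref{eq:generic} makes the preimage unique. Both claims are clear for $d=0$ and $d=1$, so let $d\geq 2$.

Since the image of $\Phi_{d-2}$ is $\mathcal{C}_{d-2}$, the image of $\Phi_d$ consists of the polynomials $(x-a)^2g+bx$ with $a,b\geq 0$ and $g\in\mathcal{C}_{d-2}$. These plainly lie in $\mathcal{C}_d$, and by Lemma \ref{lem:vertex} they exhaust it.

Now let $f=\Phi_d(\mathbf{t}_d)=\Phi_d(\mathbf{s}_d)$, where $\mathbf{t}_d,\mathbf{s}_d\in(\mathbb{R}_{\geq 0})^d$ and $\mathbf{t}_d$ satisfies \eqref{eq:generic}. Put $g=\Phi_{d-2}(\mathbf{t}_{d-2})$. Then $\hat g>0$, because $\hat g=1/x$ for $d=2$, $\hat g\geq 1$ for $d=3$, and $\hat g\geq t_{d-3}$ for $d\geq 4$. By Lemma \ref{lem:vertex}, both $(t_{d-2},t_{d-1})$ and $(s_{d-2},s_{d-1})$ equal the unique vertex of $f$. Cancelling in the recursion leaves $\Phi_{d-2}(\mathbf{t}_{d-2})=\Phi_{d-2}(\mathbf{s}_{d-2})$. As $\mathbf{t}_{d-2}$ satisfies \eqref{eq:generic} in degree $d-2$, we obtain $\mathbf{t}_{d-2}=\mathbf{s}_{d-2}$. This completes the induction.

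Finally, the points that violate \eqref{eq:generic} lie in finitely many coordinate hyperplanes. The image of each hyperplane lies in a hypersurface, since any $d$ polynomials in $d-1$ variables are algebraically dependent. Hence $\Phi_d$ is generically bijective.
\end{proof}

None of the inequalities in \eqref{eq:generic} can be dropped, as we see by extending \cite[Example 11]{HN}.

\begin{example}[Exchanging Two Squares]
Suppose that $t_k=0$ for one of the indices $k$ in \eqref{eq:generic}. Then
\[
\Phi_{k+3}(\mathbf{t}_{k+3})=(x-t_{k+1})^2(x-t_{k-1})^2\,\Phi_{k-1}(\mathbf{t}_{k-1})+t_{k+2}x.
\]
Exchanging $t_{k-1}$ and $t_{k+1}$ does not change this polynomial, so it does not change $\Phi_d(\mathbf{t}_d)$. Injectivity therefore fails at every point of the facet $t_k=0$ where $t_{k-1}\neq t_{k+1}$.
\end{example}

\section{Conclusion}

After division by $x$, the parametrization of Hong and Nance is repeated completion of the square. It is surjective because a lowest point exists, and it is generically injective because the completed square shows where that point is. Lemma \ref{lem:vertex} also produces all the preimages of any $f\in\mathcal{C}_d$, generic or not. One chooses a vertex $(a,b)$, records it as the last two parameters, and continues with $(f-bx)/(x-a)^2$ until $1$ or $x+t_0$ remains.

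\end{document}
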